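# Counting the Fixed Points of the Correlation-Weighted Class Average in Cryo-EM

Claude

*Autonomous unpublished manuscript*

Abstract— **The w-estimator of Huang and Tagare weights each cryo-EM image by its absolute correlation with the class average, times an exponential factor with parameter $\beta$. The average is thus a fixed point of an iteration. We ask how many fixed points there are. Let $\beta=0$, and let $N$ images of $p$ pixels have a joint density that is unchanged by negating any one image. We show that the expected number of fixed points is exactly $\min(N,p)$ and the expected number of attractors is exactly one. For $N\le p$, the first count is minimal among continuous weights that depend on the norm and absolute correlation of an image and vanish precisely at zero correlation. We then consider a signal of variable nonnegative contrast in white Gaussian noise of variance $\sigma^2$, with $N$ proportional to $p$ and $\beta\sigma^2p\to0$. With probability tending to one the attractor is unique, at every positive signal level and every ratio $N/p$. We calculate its accuracy. In the weak-signal limit it retains between $1/\pi$ and $2/\pi$ of the Signal-to-Noise ratio (SNR) of the classical average.**

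## I. INTRODUCTION

In Cryogenic Electron Microscopy (cryo-EM), noisy particle images are aligned and averaged before a three dimensional structure is computed. Some of these images contain no particle. Huang and Tagare [1], [2] limit the effect of such outliers with a w-estimator, in which the weight of an image increases with its absolute correlation with the average.

Since the weights depend on the average, the estimate is defined implicitly and is found by iteration. The analysis in [1] concerns the influence function at a population fixed point. It leaves open how many class averages a finite set of images has, and which of them the iteration can find. The associated objective is neither concave nor twice differentiable, and there are usually fewer images than pixels. A self-consistent average could therefore be an artifact of the noise and the initial estimate. To our knowledge, these fixed points have not been counted before.

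Our first answer is exact and distribution-free. Without the exponential factor, the weights solve an equation of the form $|Aw|=\lambda w$. Radons [3] studies the spectrum of such equations for deterministic $A$. We count the solutions for sign-symmetric images by averaging over sign changes, as Wendel [4] did for convex hulls. The main observation is a bijection between fixed points and eigenvectors of randomly signed scatter matrices.

Our second answer concerns a signal in Gaussian noise. Montanari and Richard [5] calculate the accuracy of the global maximizer in the related problem of non-negative principal component analysis. Critical points of empirical risks can be counted with the Kac–Rice formula [6]. The closest result is that of Montanari and Saeed [7]. For smooth losses and a sufficiently large ratio of samples to parameters, they give conditions under which all local minima have the same asymptotics, and they expect uniqueness. We use their method for bounding determinants. For the nonsmooth objective considered here we prove uniqueness at every ratio, including the cryo-EM regime $N<p$.

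Section II defines the models and states the counts and a convergence guarantee. Section III gives an example and compares the estimator with the classical average. Section IV concludes. The proofs are collected in the appendix.

## II. METHOD

### A. Image Models

The images $x_1,\dots,x_N\in\mathbb R^p$ are the rows of a matrix $X$. We use two models.

In the *symmetric model*, the images have a joint density that is unchanged when any one image is negated. This includes independent images of symmetric noise, which may be colored, heavy-tailed, and different from image to image.

In the *signal model*,

$$x_i=s_i\theta+n_i,\qquad n_i\sim N(0,\sigma^2I),\tag{1}$$

with all $s_i$ and $n_i$ independent. The contrasts $s_i$ are copies of a bounded variable $s\ge0$ with $\mathbb Es>0$. Images with $s_i=0$ are pure noise outliers. We fix $\rho=\|\theta\|/\sigma>0$ and let $p\to\infty$ with $N/p\to\delta\in(0,\infty)$. We write $\hat\theta=\theta/\|\theta\|$.

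### B. The Estimator

The estimate of [1] solves

$$T=\frac{\sum w(x_i,T)x_i}{\sum w(x_i,T)}.\tag{2}$$

The weight depends on $T$ only through $u=T/\|T\|$:

$$w(x,u)=g(\|x\|,|x^\top u|),\qquad g(r,t)=\frac tr\,e^{-\beta(r^2-t^2)},\quad\beta\ge0.\tag{3}$$

Define

$$F(u)=\sum_i g(\|x_i\|,|x_i^\top u|)\,x_i,\qquad \Phi(u)=2\sum_i\int_0^{x_i^\top u}g(\|x_i\|,|t|)\,dt,$$

so that $\nabla\Phi=2F$. A *fixed point* is a unit vector $u$ with $F(u)=\lambda u$ and $\lambda>0$. Fixed points correspond one-to-one to nonzero solutions of (2), and iterating (2) amounts to

$$u\mapsto F(u)/\|F(u)\|.\tag{4}$$

A fixed point is an *attractor* if it is asymptotically stable for (4). It is a *peak* if it is a local maximum of $\Phi$ on the unit sphere.

### C. The Exact Count

A *sign matrix* $S$ is a diagonal $N\times N$ matrix with entries $S_i=\pm1$. Let

$$H_S=\sum_iS_i\,\frac{x_ix_i^\top}{\|x_i\|}.$$

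**Proposition 1** In the symmetric model with $\beta=0$, for all $N$ and $p$:

(a) The expected number of fixed points is $\min(N,p)$.

(b) The expected number of attractors is $1$. More precisely, the expected number in a Borel set $B$ is $\mathbb P(v\in B)$. Here $S$ is uniform and independent of $X$, and $v$ is a unit eigenvector of $H_S$, with random sign, for the eigenvalue of largest modulus.

(c) The expected number of peaks is at most $2$. It equals $2-2^{1-N}$ if $N\le p$.

A similar identity holds when only the outliers are symmetric.

**Proposition 2** Let $\beta=0$ and $1\le k\le N$. Suppose the images have a joint density that is unchanged by negating any one of $x_{k+1},\dots,x_N$. Let $U=\{u:x_i^\top u>0\text{ for }i\le k\}$. Put $S_i=1$ for $i\le k$, and choose the other signs uniformly and independently of $X$. Then the expected number of peaks in $B\cap U$ equals the probability that the largest eigenvalue of $H_S$ is positive and has a unit eigenvector in $B\cap U$.

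Thus, whatever the number and size of the symmetric outliers, on average at most one peak correlates positively with all the inliers. Any tail bound for the leading eigenvector of $H_S$ holds for all such peaks simultaneously.

The next proposition shows that the count in Proposition 1(a) is a topological minimum.

**Proposition 3** Consider the symmetric model with $N\le p$. Replace $g$ in (3) by any continuous function with $g(r,0)=0$ and $g(r,t)>0$ for $t>0$. Then the expected number of fixed points is at least $N$. For the weight (3) with $\beta>0$, the inequality is strict if $N\ge2$ and the density is everywhere positive.

### D. Convergence

Iteration (4) can fail to converge (Section III-A). A shift of the kind used for tensor eigenvectors [8] repairs this.

**Proposition 4** Let $\beta=0$ and $\gamma>\sum\|x_i\|$. For almost every $X$ and almost every initial $u$ with $\Phi(u)>0$, the iteration

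$$u\mapsto\frac{F(u)+\gamma u}{\|F(u)+\gamma u\|}\tag{5}$$

converges to a peak.

Since $\Phi$ is odd, the condition $\Phi(u)>0$ only fixes the sign of the initial estimate.

### E. Uniqueness in the Presence of Signal

For $0<\tau<1$ and $y_\pm=\max(\pm y,0)$, let

$$\omega(y)=\frac{\tau}{1-\tau}\,y_++\frac{\tau}{1+\tau}\,y_-.$$

Let $y=m\rho s+z$, where $z\sim N(0,1)$ is independent of $s$, and consider the equations

$$m=\delta\rho\,\mathbb E[s\,\omega(y)],\qquad 1-m^2=\delta\,\mathbb E[\omega(y)^2].\tag{6}$$

**Proposition 5** Equations (6) have a unique solution $(m_*,\tau_*)\in(0,1)^2$. In the signal model:

(a) If $\beta\sigma^2p\to0$, then with probability tending to one there is exactly one peak and exactly one attractor, and they coincide. The correlation coefficient of this point with $\theta$ converges in probability to $m_*$.

(b) If $\beta\sigma^2p$ is a sufficiently large constant, then with probability tending to one there are at least $N$ peaks, one within distance $1/2$ of each $x_i/\|x_i\|$.

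Part (b) shows that $1/(\sigma^2p)$ is the scale of $\beta$ at which the peak ceases to be unique. For $\beta=0$, Propositions 4 and 5 together show that, with probability tending to one, (5) reaches the same estimate from almost every start with $\Phi>0$.

## III. RESULTS

### A. Images Without an Attractor

Proposition 1(b) holds only in expectation. Take $\beta=0$ and three unit vectors in the plane at angles $0^\circ$, $120^\circ$ and $240^\circ$. Within $30^\circ$ of the first vector,

$$F(u)=\operatorname{diag}(1/2,\,-3/2)\,u.$$

Rotational symmetry and $F(-u)=F(u)$ determine $F$ elsewhere. The fixed points are the three images, and the derivative of (4) at each is $-3$. Hence (4) converges only from the countably many starts that land exactly on a fixed point. This persists under small perturbations of the images.

### B. Comparison With the Classical Average

Define the SNR of an estimate as its energy along $\theta$ divided by its energy orthogonal to $\theta$. For the classical average the limit is $\delta\rho^2(\mathbb Es)^2$. Under the assumptions of Proposition 5(a), the w-estimator multiplies this by

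$$R=\frac{m_*^2/(1-m_*^2)}{\delta\rho^2(\mathbb Es)^2}=\frac{(\mathbb E[s\,\omega(y)])^2}{(\mathbb Es)^2\,\mathbb E[\omega(y)^2]}.\tag{7}$$

**Proposition 6** For fixed $\delta$ and a fixed law of $s$,

$$\lim_{\rho\to\infty}R=\frac{\mathbb Es^2}{(\mathbb Es)^2},\qquad\lim_{\rho\to0}R=\frac{2}{\pi(1+\tau_0^2)},\qquad\tau_0^2=\frac{2}{2+\delta+\sqrt{\delta^2+8\delta}}.$$

The first limit is the gain of an oracle that weights each image by its true contrast. The second does not depend on the law of $s$, and increases from $1/\pi$ to $2/\pi$ with $\delta$.

For example, take $\delta=0.01$, with 60% inliers of contrast $U(0.5,1.5)$ and 40% pure noise. The estimator gains 2.6 dB in the strong-signal limit and loses 4.7 dB in the weak-signal limit.

## IV. CONCLUSIONS

For $\beta=0$, the correlation-weighted average of symmetric noise has $\min(N,p)$ fixed points and one attractor in expectation. In the Gaussian model with $\beta\sigma^2p\to0$, any positive signal makes the attractor unique with probability tending to one. Its accuracy approaches that of contrast weighting for strong signals and is below that of the classical average for weak ones.

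Proposition 5 does not cover misaligned images. It also does not determine the constant at which uniqueness fails, so it does not decide the value $\beta\sigma^2p=0.1$ used in [1].

## APPENDIX

### A. Proof of Propositions 1 and 2

Let $d=\min(N,p)$ and let $V$ be the span of the images. Call $X$ *generic* if, for every $S$, the restriction of $H_S$ to $V$ has $d$ nonzero eigenvalues of distinct moduli and no eigenvector orthogonal to an image.

Almost every $X$ is generic. To see this, put $z_i=x_i/\|x_i\|^{1/2}$, a substitution that preserves null sets, and $\chi(t)=t^{d-p}\det(tI-H_S)$. It suffices that the following polynomials in the $z_j$ are nonzero:

- the discriminant of $\chi(t)\chi(-t)$;
- for each $i$, the Gram determinant of $z_i,H_Sz_i,\dots,H_S^{d-1}z_i$.

None vanishes identically. For the first, take $z_j=je_j$ for $j\le d$ and $z_j=0$ otherwise. For the second, relabel so that $i=1$ and replace $z_1$ by $e_1+\dots+e_d$. The span of the listed vectors is unchanged if $H_S$ is replaced by $H_S-S_1z_1z_1^\top$. That matrix is diagonal and its first $d$ entries are distinct, so the span has dimension $d$.

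Fix a generic $X$. For a sign matrix $D$, let $F_D$ be the map $F$ for the data $DX$. For each $u$, the relation

$$S_i=D_i\operatorname{sgn}(x_i^\top u),\qquad\operatorname{sgn}0=1,\tag{8}$$

is a bijection between $D$ and $S$, and it gives $F_D(u)=H_Su$. Hence pairs $(D,u)$, with $u$ a fixed point for $DX$, correspond one-to-one to pairs $(S,u)$, with $u$ a unit eigenvector of $H_S$ for a positive eigenvalue.

No $x_i^\top u$ vanishes at such a point. Near $u$, therefore, (4) is the power method for $H_S$ and $\Phi$ is the quadratic form of $H_S$. So $u$ is an attractor exactly when its eigenvalue has the largest modulus, and a peak exactly when its eigenvalue is the largest.

Now use $H_{-S}=-H_S$. Each of the $2^{N-1}$ pairs $\{S,-S\}$ has $d$ positive eigenvalues in total. Exactly one of these has the largest modulus, and each has two unit eigenvectors. The $2^N$ data sets $DX$ thus have $2^Nd$ fixed points and $2^N$ attractors in total, and the attractors are the vectors described in (b).

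The total number of peaks is twice the number of $S$ for which $H_S$ has a positive eigenvalue. If $N\le p$, Sylvester's law of inertia shows that only $S=-I$ fails. Dividing by $2^N$ and using that $DX$ has the law of $X$ proves Proposition 1.

For Proposition 2, restrict (8) to $u\in U$. Then $D_i=1$ for all $i\le k$ exactly when $S_i=1$ for all $i\le k$. At most one of two opposite eigenvectors lies in $U$. Averaging over the remaining $2^{N-k}$ signs gives the result. ∎

### B. Proof of Proposition 3

Almost surely the images are linearly independent. The function

$$\Psi_S(u)=\sum_iS_i\int_0^{|x_i^\top u|}g(\|x_i\|,t)\,dt$$

is even, and it is $C^1$ because $g(r,0)=0$. Under (8), $\nabla\Psi_S(u)=F_D(u)$.

By the Lusternik–Schnirelmann theorem [9], an even $C^1$ function on the unit sphere of the $N$-dimensional space $V$ has at least $2N$ critical points. At each of them $\nabla\Psi_S(u)=\lambda u$. Here $\lambda\ne0$, since some weight is positive and the images are independent. Replacing $S$ by $-S$ negates $\lambda$, so at least $2^NN$ pairs $(S,u)$ have $\lambda>0$. The bijection gives the bound.

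Now take (3) with $\beta>0$. For orthogonal images of common norm $r$, $\Psi_I$ is an increasing affine function of $\sum_i e^{\beta r^2u_i^2}$. It has $2N$ strict local maxima, at the signed coordinate vectors. Local maxima persist near these points for nearby data, and the global minimum is a further critical point. The bound is therefore strict on an open set of data. ∎

### C. Proof of Proposition 4

Let $X$ be generic. Every $H_S+\gamma I$ is positive definite, so $\Phi(u)+\gamma\|u\|^2$ is convex. For consecutive iterates $u,u'$,

$$\Phi(u')-\Phi(u)\ge2(F(u)+\gamma u)^\top(u'-u)=\|F(u)+\gamma u\|\,\|u'-u\|^2.$$

The steps thus tend to zero, and every limit point $u_\infty$ satisfies $F(u_\infty)=\lambda u_\infty$ with $\lambda=\Phi(u_\infty)>0$. There are finitely many fixed points, so the iterates converge.

Near the limit, (5) is the power method for one matrix $H_S+\gamma I$. If the limit is not a peak, convergence forces some iterate to be orthogonal to the leading eigenvector of that matrix. Each iterate is proportional to a product of invertible matrices $H_{S'}+\gamma I$ applied to the start. Such starts therefore lie in countably many hyperplanes. ∎

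### D. Proof of Proposition 5

*1) The equations.* For $0\le m<1$, the second equation in (6) determines a continuous function $\tau(m)\in(0,1)$, which tends to $0$ as $m\to1$. It is strictly decreasing, because $\mathbb E\omega^2$ increases in $\tau$ and is nondecreasing in $m$. The latter follows from

$$\mathbb E[\omega\omega'\mid s]=\frac{\tau^2}{(1-\tau)^2}\mathbb E[y_+\mid s]-\frac{\tau^2}{(1+\tau)^2}\mathbb E[y_-\mid s]\ge0.\tag{9}$$

Along this curve, $m-\delta\rho\,\mathbb E[s\omega]$ is negative at $0$ and positive near $1$, so a solution exists.

The first equation forces $m>0$ and can be written $1=\delta\rho\,\mathbb E[s\,\omega(\rho s+z/m)]$. The right side increases in $\tau$. It is nonincreasing in $m$ by convexity of $\omega$. It thus decreases strictly along the curve, and the solution is unique.

*2) Preliminary estimates for (a).* Take $\sigma=1$ and multiply all weights by $\sqrt p$. Condition on $\mathbf s=(s_1,\dots,s_N)$, whose empirical law converges almost surely. The letters $c,C$ denote positive constants.

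For a unit vector $u$, let $P_u$ be the projection onto $u^\perp$. Let $Y=XP_u$, with rows $x_i^\perp$, and put

$$a_i=\sqrt p\,e^{-\beta\|x_i^\perp\|^2}\,\frac{x_i^\top u}{\|x_i\|}.$$

The weights are $|a_i|$. Choose $S$ with $Sa=|a|$, and let $N_+$ be its number of positive entries. A fixed point satisfies $Y^\top Sa=0$.

Put $\lambda=u^\top F(u)$. Let $H$ be the compression to $u^\perp$ of the Jacobian of $F$, with the signs frozen at $S$. At a fixed point with all $a_i\neq0$, the derivative of (4) is $H/\lambda$ and the spherical Hessian of $\Phi$ is $2(H-\lambda I)$.

There is an event $\Omega$, of probability tending to one, on which (i)–(iii) hold.

(i) *$\|X\|^2\le Cp$, and $\|x_i\|^2/p\to1$ uniformly in $i$.* These are standard Gaussian bounds. As $\beta p\to0$, they give, uniformly in $u$,

$$a_i=(1+o(1))x_i^\top u,\qquad\lambda=a^\top Sa+o(p)=\Phi(u)+o(p),\qquad\|H-Y^\top SY\|=o(p).\tag{10}$$

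(ii) *Every fixed point has $\|a\|^2\ge cp$ and $\|x_j^\perp\|^2\ge cp$ for all $j$.*

For $\delta>1$, the first bound follows from the smallest singular value of $X$, after projecting out $\mathbf s$. For $\delta\le1$, project out $\theta$. The unit vectors in the positive orthant have Gaussian width at most $\sqrt{N/2}$, so Gordon's escape theorem [10] gives $\|X^\top w\|\ge c\sqrt p\,\|w\|$ for all $w\ge0$. Hence $c\sqrt p\,\|a\|\le\lambda\le(1+o(1))\|a\|^2$.

For the second bound, let $G(u)=P_uX^\top|Xu|$. This map is $Cp$-Lipschitz and has norm $o(p)$ at fixed points. At $u=\pm x_j/\|x_j\|$, given $x_j$ and $Xu$, it is Gaussian on $u^\perp$ with covariance $\sum_{i\ne j}(x_i^\top u)^2I$. Its norm there is at least $cp$, except with exponentially small probability. Fixed points thus stay a constant distance from these $2N$ directions.

(iii) *Along any sequence of $X\in\Omega$ and sign matrices with $N_+/p\to\delta_+$, the spectral distribution of $X^\top SX/p$ converges to a compactly supported law $\nu$. With $\delta_-=\delta-\delta_+$, its transform $\tau_\nu(x)=\int(x-x')^{-1}d\nu(x')$ satisfies*

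$$x=\Lambda(\tau_\nu(x)),\qquad\Lambda(\tau)=\frac1\tau+\frac{\delta_+}{1-\tau}-\frac{\delta_-}{1+\tau}.\tag{11}$$

For a deterministic sequence of signs, convergence in probability is the Silverstein–Bai theorem [11], since the signal has rank one. To make it uniform, let $\psi$ be 1-Lipschitz. By the Hoffman–Wielandt inequality, $\operatorname{tr}\psi(X^\top SX/p)$ is $C$-Lipschitz in Frobenius norm on $\{\|X\|^2\le Cp\}$. A Lipschitz extension deviates from its median by $p^{3/4}$ with probability at most $2e^{-cp^{3/2}}$. Take a union bound over all $S$ and the first $p$ members of a countable convergence-determining family of such $\psi$.

*3) Reduction to a claim.* Put $m=\hat\theta^\top u$ and $\phi(x)=x|x|$. Call a fixed point a *candidate* if at most one eigenvalue of $H$ exceeds $\lambda$. Fix $\varepsilon_0>0$, and let $c_1>0$ be the constant found in step 7. Call $(u,a,Y)$ *regular* if

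- (R1) $|m-m_*|\le\varepsilon_0$;
- (R2) $\|Y^\top SY\|\le a^\top Sa-c_1p$;
- (R3) $\sum_i\phi\big([(au^\top+Y)v]_i\big)\ge c_1p$ for every $v$ on the segment from $u$ to $\hat\theta$.

**Claim.** The expected number of irregular candidates on $\Omega$ tends to zero.

We first deduce (a). For fixed $u$, the map $X\mapsto(a,Y)$ is a smooth change of coordinates wherever all $x_i^\perp\ne0$, because

$$\frac{\partial a_i}{\partial(x_i^\top u)}=\sqrt p\,e^{-\beta\|x_i^\perp\|^2}\frac{\|x_i^\perp\|^2}{\|x_i\|^3}>0.\tag{12}$$

Where also $a\ne0$, the equation $Y^\top Sa=0$ thus defines an $Np$-dimensional manifold of pairs $(X,u)$. Its subset with some $a_i=0$ is null. Project to $X$ and apply Sard's theorem. Almost surely on $\Omega$, every fixed point has all $a_i\ne0$ and is a nondegenerate critical point of $\Phi$.

Suppose that all candidates are regular. Peaks and attractors are candidates. By (R2) and (10), every candidate has $\|H\|<\lambda$, so it is both a peak and an attractor. In particular, no fixed point has exactly one ascending direction.

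A peak exists with probability tending to one. Indeed, $\Phi(\hat\theta)\ge cp$ by the law of large numbers, so the global maximum has $\lambda>0$ by (10).

By (R3) and (10), every peak is joined to $\hat\theta$ by an arc in $\{\Phi>c_1p/2\}$. All critical points in the closure of this set are fixed points. We may smooth $\Phi$ away from them, in the $C^1$ sense, without creating new ones there. By Morse theory [12], superlevel sets are built by attaching one cell per critical point, of dimension equal to its number of ascending directions. There are no 1-cells, so different peaks would lie in different components. The peak is therefore unique, and (R1) gives its correlation.

*4) The determinant.* Suppose the claim fails. On $\Omega$, the parameters

$$m,\qquad\delta_+=\frac{N_+}p,\qquad A=\frac{\|a\|^2}p,\qquad\ell=\frac{a^\top Sa}p,\qquad t=\frac{\rho\,\mathbf s^\top|a|}{\sqrt p\,\|a\|}$$

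are bounded. Divide their range into cubes of side $1/p$. Along a subsequence, some cube contributes an expected count $M\ge p^{-C}$, and these cubes converge to a point. We use the same letters for the limits. Let $\mathcal C$ be the set of irregular triples with parameters in the cube.

We have $A>0$ by (ii) and $\ell\ge0$ by (10). The cubes contain candidates, so (iii) and eigenvalue interlacing show that $\nu$ has no mass above $\ell$. Define

$$f(x,\tau)=x\tau-\log\tau-1+\delta_+\log(1-\tau)+\delta_-\log(1+\tau),$$

omitting the $\delta_+$ term if $\delta_+=0$. Then $\partial_\tau f=x-\Lambda(\tau)$. For $x>\ell$,

$$\int\log(x-x')\,d\nu(x')=f(x,\tau_\nu(x)),$$

since both sides have derivative $\tau_\nu(x)$ and equal $\log x+o(1)$ at infinity.

If $\delta_+>0$, then $\tau^2\Lambda'(\tau)$ increases from $-1$ to $\infty$ on $(0,1)$. Let $\tau_e$ be its zero. Differentiating (11) gives $\Lambda'(\tau_\nu(x))<0$. Since $\tau_\nu(\infty)=0$, continuity gives $\tau_\nu(x)<\tau_e$ for $x>\ell$. Consequently

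$$\ell\ge\Lambda(\tau_e),\tag{13}$$

and $\tau_\nu(x)$ minimizes $f(x,\cdot)$ on $(0,\tau_e]$. We call these values of $\tau$ *allowed*.

If $\delta_+=0$, then $\tau\partial_\tau f$ is increasing, so $\tau_\nu(x)$ minimizes $f(x,\cdot)$ on $(0,\infty)$. In this case every positive $\tau\ne1$ is allowed.

At a candidate, all eigenvalues of $H$ but one are at most $\lambda$, and the remaining one is $O(p)$. Replace $\lambda$ by $px$ in the determinant, apply (iii), and let $x\downarrow\ell$. For every allowed $\tau$, uniformly over the counted points,

$$|\det(\lambda I-H)|\le\Delta:=p^{p}e^{pf(\ell,\tau)+o(p)}.\tag{14}$$

*5) The first moment.* Apply the coarea formula to the two projections of the manifold in step 3 [13, Ch. 13]. The expected number of points $u$ with $(X,u)$ in a given Borel subset of that manifold is the integral over the subset of

$$|\det(\lambda I-H)|\,\|a\|^{-(p-1)}\,\pi_u(a,Y)\,dY\,da\,du.$$

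Here $\pi_u$ is the density of $(a,Y)$, and $dY$ is Lebesgue measure on the subspace $Y^\top Sa=0$.

On the counted points, $\pi_u$ is at most $e^{o(p)}$ times the density of $X$ evaluated at $au^\top+Y$. This follows from $\|a-Xu\|=o(\sqrt p)$, from (12), and from the bound

$$\prod_i\frac{\|x_i\|^2}{\|x_i^\perp\|^2}\le e^{\|Xu\|^2/(cp)}\le C.$$

With $\varphi$ the standard Gaussian density on $\mathbb R^N$, we obtain

$$M\le e^{o(p)}\Delta\sum_S\int du\int_{Sa\ge0}\varphi(a-m\rho\mathbf s)\,\frac{e^{-p(1-m^2)t^2/2}}{(2\pi\|a\|^2)^{(p-1)/2}}\,\mathbb P_Y(\mathcal C)\,da.\tag{15}$$

Under $\mathbb P_Y$, with $Z$ a standard Gaussian matrix and $\hat w=|a|/\|a\|$,

$$Y=P_{\hat w}(Z+\mathbf s\theta^\top)P_u.\tag{16}$$

The relevant $u$ have surface measure at most $[2\pi e(1-m^2+o(1))/p]^{p/2}e^{o(p)}$. If $|m|=1$ in the limit, this contradicts $M\ge p^{-C}$. So $|m|<1$.

For an allowed $\tau$, substitute $\mathbf y=a-\tau|a|$. The Jacobian is $|1-\tau|^{N_+}(1+\tau)^{N-N_+}$, and

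$$\|a-m\rho\mathbf s\|^2=\|\mathbf y-m\rho\mathbf s\|^2+p\big(2\tau\ell-\tau^2A-2\tau mt\sqrt A\big).$$

Put $q=\tau^2A/(1-m^2)$ and $h(x)=(x-1-\log x)/2$. The Jacobian and the term $\tau\ell$ cancel against (14), leaving

$$M\le Q\,\exp\Big\{p\Big[h(q)-\tfrac12\big(m\sqrt q-t\sqrt{1-m^2}\big)^2\Big]+o(p)\Big\}.\tag{17}$$

Here $Q=\sup_u\sum_S\int\varphi(\mathbf y-m\rho\mathbf s)\,\mathbb P_Y(\mathcal C)\,d\mathbf y$, each integral running over the image of the orthant $Sa\geq0$.

For $\tau<1$ the substitution preserves signs. The sum is then the probability of $\mathcal C$ in the following *reference experiment*: draw $\mathbf y\sim N(m\rho\mathbf s,I)$, set $a=\mathbf y+\omega(\mathbf y)$ entrywise, and draw $Y$ from (16). In this experiment $\tau|a|=\omega(\mathbf y)$.

*6) The choice of $\tau$.* There are three cases.

**Case 1: $\delta_+=0$.** Only $e^{o(p)}$ sign matrices contribute. Each requires $N-o(p)$ specified coordinates of $\mathbf y$ to be nonpositive. Their means are bounded, so $Q\le e^{-cp}$ with $c$ independent of $\tau$. Choose $\tau\ne1$ with $h(q)<c$. Then $M$ is exponentially small, a contradiction.

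**Case 2: $\delta_+>0$ and $\tau_e^2A<1-m^2$.** Take $\tau=\tau_e$, $r=\tau^2A$ and $K=1+\tau^{-2}$. Since $r\le q<1$, we have $h(q)\le h(r)$. The equation $\Lambda'(\tau)=0$ gives

$$\tau^{-2}-1=\delta_+\frac{1+\tau}{1-\tau}+\delta_-\frac{1-\tau}{1+\tau},\qquad\text{and hence}\qquad2\tau\Lambda(\tau)=K-\delta.$$

By (13) and $\ell\ge0$, the limit $W$ of $\|\mathbf y\|^2/p$ satisfies

$$0<W=Kr-2\tau\ell\le Kr-\max(K-\delta,0).$$

If $\delta\ge K$, then $W/\delta\le r$. If $\delta<K$, then $1-W/\delta\ge(K/\delta)(1-r)$. The function $x\mapsto h(1-x)$ is increasing and convex and vanishes at $0$. In both cases, therefore, $W<\delta$ and $\delta h(W/\delta)\ge Kh(r)$.

Shifting a centered Gaussian cannot increase the probability of a centered ball. The bound $\mathbb P(\chi_N^2\le Nx)\le e^{-Nh(x)}$ for $x<1$ now gives $Q\le e^{-pKh(r)+o(p)}$. Since $K>1$ and $h(r)>0$, $M$ is again exponentially small.

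**Case 3: $\delta_+>0$ and $\tau_e^2A\ge1-m^2$.** The value $\tau=\sqrt{(1-m^2)/A}$ is allowed and gives $q=1$. Since $Q\le1$, (17) forces

$$m=t\sqrt{1-m^2}\qquad\text{and}\qquad Q=e^{-o(p)}.$$

In the reference experiment, $\|\omega(\mathbf y)\|^2/p$ and $\mathbf s^\top\omega(\mathbf y)/p$ concentrate exponentially. Hence $\tau^2A=\delta\,\mathbb E\omega^2$ and $t\tau\sqrt A=\delta\rho\,\mathbb E[s\omega]$. These are equations (6), so $(m,\tau)=(m_*,\tau_*)$ and (R1) holds for large $p$.

It remains to show that (R2) and (R3) fail with exponentially small probability in this experiment. That contradicts $Q=e^{-o(p)}$ and proves the claim.

*7) Regularity in the reference experiment.* Below, $\varepsilon>0$ is arbitrarily small, and all approximations hold outside events of exponentially small probability.

We use Gordon's min-max inequality [10], [14] in the following form. Let $\tilde Z$ be a standard Gaussian matrix, let $\zeta,\zeta'$ be independent standard Gaussian vectors, and let $\mathcal K$ be a closed set of pairs $(v,v')$ with $\|v\|=1$. Then

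$$\mathbb P(\exists(v,v')\in\mathcal K:\tilde Zv=v')\le2\,\mathbb P(\exists(v,v')\in\mathcal K:\|v'-\zeta\|\le\zeta'^\top v).$$

Apply this to the Gaussian map $u^\perp\to\hat w^\perp$ in (16), and write $\xi=\theta^\top v$. To bound $\|Y^\top SY\|$, it suffices to bound $|\eta^\top S\eta|$ over $\eta\perp\hat w$ and unit $v\perp u$ such that

$$\|\eta-P_{\hat w}(\xi\mathbf s+\zeta)\|\le\zeta'^\top v.$$

The square of the right side is at most $p\,[1-\xi^2/(\rho^2(1-m^2))+\varepsilon]$. Restoring the component along $\hat w$ adds at most $p(\xi^2t^2/\rho^2+\varepsilon)$ to the square of the left side. Since $t^2=m^2/(1-m^2)$,

$$\|\eta-\xi\mathbf s-\zeta\|^2\le p\,(1-\xi^2/\rho^2+O(\varepsilon)).$$

For $\varsigma=\pm1$ and $0<\alpha<1$, completing the square gives

$$\varsigma x^2\le\frac{(x-x')^2}{\alpha}+\frac{\varsigma}{1-\alpha\varsigma}\,x'^2.$$

Apply this to each coordinate, with $\varsigma=\pm S_i$. Writing $\kappa_\pm=\pm\operatorname{sgn}y/(1\mp\alpha\operatorname{sgn}y)$, we get

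$$\pm\eta^\top S\eta/p\le B_\pm(\alpha)+\xi^2\Gamma_\pm(\alpha)+O(\varepsilon),\tag{18}$$

where

$$B_\pm(\alpha)=\frac1\alpha+\delta\,\mathbb E\kappa_\pm,\qquad\Gamma_\pm(\alpha)=\delta\,\mathbb E[s^2\kappa_\pm]-\frac1{\alpha\rho^2}.$$

Since $\mathbb P(y>0\mid s)\ge1/2$, we have $B_-\le B_+$ and $\Gamma_-\le\Gamma_+$.

At $\alpha=\tau$ we have $\tau\kappa_+=\omega'(y)$. Using $\omega(y)=y\omega'(y)$, Gaussian integration by parts and (6), we obtain three facts.

- The typical value $\ell_*$ of $a^\top Sa/p$ satisfies $\tau\ell_*=\delta\,\mathbb E[(y+\omega)\omega]=\delta\,\mathbb E\omega'+1$. Thus $B_+(\tau)=\ell_*$.
- By (9), $1>\delta\,\mathbb E\omega^2=\delta\,\mathbb E\omega'^2+\delta m\rho\,\mathbb E[s\omega\omega']\ge\delta\,\mathbb E\omega'^2$. Thus $\tau^2B_+'(\tau)=\delta\,\mathbb E\omega'^2-1<0$.
- We have $m=\delta\rho^2m\,\mathbb E[s^2\omega']+\delta\rho\,\mathbb E[sz\omega']$. The last term is positive, because $\omega'$ is nondecreasing and nonconstant. Thus $\Gamma_+(\tau)<0$.

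For $\alpha$ slightly above $\tau$, we therefore have $B_\pm(\alpha)<\ell_*$ and $\Gamma_\pm(\alpha)<0$. Now (18) gives (R2) for a small $c_1$ depending only on $\delta$, $\rho$ and the law of $s$.

For (R3), equations (6) give $\mathbf s^\top\omega(\mathbf y)/\|\omega(\mathbf y)\|^2=m/(\rho(1-m^2))+O(\varepsilon)$. By (16), up to an error of norm $O(\varepsilon\sqrt p)$,

$$(au^\top+Y)\hat\theta=\mathbf y':=m\mathbf y+\rho(1-m^2)\mathbf s+\sqrt{1-m^2}\,\zeta,$$

where $\zeta$ is a standard Gaussian vector independent of $\mathbf y$. Also $(au^\top+Y)u=a\ge\mathbf y$ entrywise.

A convex combination of $\mathbf y$ and $\mathbf y'$ has independent Gaussian coordinates with means at least $m\rho s_i$. For a centered Gaussian $z'$ and $\mu\ge0$,

$$\mathbb E\phi(\mu+z')=\int_0^\mu2\,\mathbb E|x+z'|\,dx\ge\mu^2.$$

Since $\phi$ is increasing, concentration on a finite net of the segment bounds the sum in (R3) below by $p(\delta m^2\rho^2\mathbb Es^2-O(\varepsilon))$. This proves (R3), after decreasing $c_1$ if necessary, and completes part (a).

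*8) Part (b).* Let $\sigma=1$ and $\beta p=b$. With $c_i=e^{-\beta\|x_i\|^2}/\|x_i\|$,

$$\beta\Phi(u)=\sum_ic_i\operatorname{sgn}(x_i^\top u)\big(e^{\beta(x_i^\top u)^2}-1\big).$$

With probability tending to one, $\|X\|^2\le Cp$, all $\|x_i\|^2=(1+o(1))p$, and all pairwise correlations are $o(1)$. We may then rescale so that $c_i=1+o(1)$.

Consider the cap $\big\|u-x_j/\|x_j\|\big\|\le1/2$. On it, $|x_i^\top u|\le(1/2+o(1))\sqrt p$ for $i\ne j$. These images together contribute at most $Cbe^{b/4}$ in absolute value to both $\beta\Phi$ and $\beta\lambda$, with $C$ independent of $b$.

Up to factors $1+o(1)$, image $j$ contributes $e^b-1$ to $\beta\Phi$ at the center and $e^{49b/64}-1$ on the boundary. It contributes at least $(49b/64)e^{49b/64}$ to $\beta\lambda$ throughout the cap. For large $b$, the maximum of $\Phi$ on the cap is thus interior and has $\lambda>0$. The $N$ caps are disjoint. ∎

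### E. Proof of Proposition 6

By (6) and the Cauchy–Schwarz inequality, $m_*^2\le\delta\rho^2\mathbb Es^2$. As $\rho\to0$, therefore, $y\to z$ and $\tau_*$ tends to the root of $\delta\,\mathbb E\omega(z)^2=1$. We have

$$\mathbb E\omega(z)=\sqrt{\frac2\pi}\,\frac{\tau}{1-\tau^2},\qquad\mathbb E\omega(z)^2=\frac{\tau^2(1+\tau^2)}{(1-\tau^2)^2}.$$

The root is $\tau_0$, and (7) gives the weak-signal limit.

For the other limit, note that (7) is unchanged by rescaling $\omega$, and that $y_+\le\omega(y)/\omega(1)\le|y|$. The ratio $(\mathbb E[sy_+])^2/\mathbb Ey^2$ is positive and continuous in $m\rho\ge0$, with limit $\mathbb Es^2$ at infinity. So $R$ is bounded away from zero. It follows from (7) that $m_*\to1$ as $\rho\to\infty$. Then $\omega(y)/(m_*\rho\,\omega(1))\to s$ in $L^2$, and $R\to\mathbb Es^2/(\mathbb Es)^2$. ∎
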